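\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathtools,amsfonts,amssymb,cite,algorithm,algorithmic}

\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cn}{\mathbb{C}^n}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\title{\LARGE \bf On Norm Convergence of Dynamic Mode Decomposition of Control-affine Systems from Noisy Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which control-affine systems admit a norm-convergent dynamic mode decomposition (DMD) between two Bargmann-Fock spaces, and how fast it converges under measurement error. Bounded and compact control Liouville operators are characterized by growth conditions on the dynamics. The data are independent bounded trajectories of random duration, whose terminal state-input pair has a density, measured to within a known tolerance. For every bounded control Liouville operator, the error of a regularized DMD is shown to tend almost surely to the essential norm as the sample grows and the tolerance vanishes. The exact exponential rate is found for nonzero dynamics of subcritical type and regular growth, which include polynomial and trigonometric systems. For experiments in a bounded region, the minimax error over balls of entire dynamics of order less than two, or of order two and subcritical type, is then determined to leading order in the exponent, under bounded errors and under Gaussian noise. A truncation of the DMD model attains it up to an arbitrarily small loss in the exponent.
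\end{abstract}

\section{Introduction}
Dynamic mode decomposition (DMD) uses recorded trajectories to replace a linear operator associated with a nonlinear system by an operator of finite rank. For Koopman operators, the approximation converges in the strong operator topology \cite{KM}, which does not control the spectrum. In \cite{SDMD}, Liouville operators with polynomial symbols were shown to be compact between two different Bargmann-Fock spaces, so that convergence in norm becomes possible. It is noted there that polynomials are not the only admissible symbols, but no classification is attempted.

In \cite{ARK}, Abudia, Rosenfeld, and Kamalapurkar develop singular control Liouville DMD (SCLDMD) for control-affine systems, building on the occupation kernels of \cite{OK} and the control Liouville operators of \cite{CLDMD}. Their main result \cite[Theorem 1]{ARK} gives convergence in norm when the dynamics are polynomial, the data are exact, and two families of functions generated by the data have dense spans. It gives no rate, and it does not cover the Duffing example of that paper, which contains a sine. Measurement noise and integration error are left there as future work. Regularized regression with occupation kernels is studied in \cite{COKR,OKR}. The experiments in \cite{OKR} suggest that regularization helps when the data are noisy, but the convergence theorem there also concerns exact data.

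Finite-data error bounds are available for extended DMD \cite{Nuske,Fassler} and for kernel approximations of Koopman operators of controlled systems \cite{Philipp,Strasser,Caldarelli}. These results concern other estimators and other norms. The norm in \cite{ARK} depends on the dynamics on all of $\Cn$, whereas the data lie in a bounded subset of $\R^n$. Estimation in this norm is therefore a problem of analytic continuation. For scalar functions with perturbed point samples, it is shown in \cite{DT,BDM} that optimal extrapolation is achieved by polynomials whose degree is tuned to the noise. That principle is borrowed here. In the present problem, however, the samples are integrals along trajectories of the unknown system, and noise also perturbs the sampling functionals.

This paper strengthens \cite[Theorem 1]{ARK} in three ways. First, the polynomial hypothesis is replaced by a condition that is necessary and sufficient (Proposition \ref{prop:compact}). Second, for $M$ random trajectories that satisfy Assumption \ref{ass:data} and are measured with a known tolerance $\delta$, regularized SCLDMD is shown to converge for this entire class, with no hypothesis on spans (Theorem \ref{thm:main}). For nonzero dynamics of subcritical type and regular growth, the error equals $\theta^{(1+o(1))k/2}$ with an explicit $\theta<1$, where
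\[
k\sim\min\left\{\Big(\frac{n!\,M}{m+1}\Big)^{1/n},\ \frac{2\log(1/\delta)}{\log\log(1/\delta)}\right\}
\]
for a system with $n$ states and $m$ inputs. Third, the best error that any method can achieve from experiments in a bounded region is determined, to leading order in the exponent, over balls of entire symbols of order $\varrho<2$, or of order two and subcritical type (Theorem \ref{thm:minimax} and Corollary \ref{cor:gauss}). For $\varrho<2$ it is $\delta^{1-\varrho/2+o(1)}$. The regularized SCLDMD operator misses this rate, and one additional truncation step attains it.

\section{Preliminaries}\label{sec:prelim}
For $s>0$, let $F_s$ be the reproducing kernel Hilbert space of the kernel $\exp(sx^\top y)$ on $\R^n$. This is the space $F^2_{1/s}(\R^n)$ of \cite{ARK}. Each $h=\sum_\alpha h_\alpha x^\alpha\in F_s$ extends to an entire function, and (cf. \cite{Zhu})
\begin{equation}\label{eq:norm}
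\|h\|_s^2=\sum_\alpha\frac{|h_\alpha|^2\alpha!}{s^{|\alpha|}}
=\Big(\frac s\pi\Big)^n\int_{\Cn}|h|^2e^{-s|z|^2}\dd z .
\end{equation}
Complex scalars are used when convenient, since complexification preserves norms, essential norms, and ranks of operators. Let $h^{[l]}$ be the homogeneous part of $h$ of degree $l$. These parts are orthogonal, and for every set $\mathcal I$ of degrees,
\begin{gather}
\|h^{[l]}\|_s=(s'/s)^{l/2}\|h^{[l]}\|_{s'},\label{eq:scale}\\
\Big|\sum_{l\in\mathcal I}h^{[l]}(z)\Big|^2\le\|h\|_s^2\sum_{l\in\mathcal I}\frac{(s|z|^2)^l}{l!}.\label{eq:point}
\end{gather}

Fix $a>0$ and $b_0,\dots,b_m>a$. Let $\tilde H_d=F_a$, and let $H=F_{b_0}\times\dots\times F_{b_m}$, regarded as a space of row vectors. These are the spaces of \cite[Theorem 1]{ARK}, with $a=1/\rho_d$ and $b_q=1/\rho_{q+1}$. Let $\Pj_j\subset H$ consist of the polynomials of degree at most $j$, so that
\begin{equation}\label{eq:dim}
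\frac{(j+1)^n}{n!}\le\frac{\dim\Pj_j}{m+1}\le\frac{(j+n)^n}{n!}.
\end{equation}
Taylor truncation at degree $j$ is denoted by $Q_j$. It is an orthogonal projection in $H$ and in every $F_s$. If $|p|_*$ denotes the Euclidean norm of the vector of monomial coefficients of $p\in\Pj_j$, then \eqref{eq:norm} gives
\begin{equation}\label{eq:coef}
\|p\|_H\le C^jj^{j/2}|p|_* .
\end{equation}

\begin{definition}
\cite{CLDMD} Let $Y=\begin{pmatrix}f&g\end{pmatrix}:\R^n\to\R^{n\times(m+1)}$ have columns $v_0,\dots,v_m$. The \emph{control Liouville operator} with symbol $Y$ is $A_Yh=\nabla h\,Y$, considered from $\tilde H_d$ to $H$.
\end{definition}

The essential norm $\|A\|_e$ of a bounded operator $A$ is its distance from the compact operators. If $P_j$ are finite-rank orthogonal projections that converge strongly to $I$, then
\begin{equation}\label{eq:ess}
\lim_{j\to\infty}\|(I-P_j)A\|=\|A\|_e .
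\end{equation}
Indeed, $\|A\|_e\le\|(I-P_j)A\|\le\|A-K\|+\|(I-P_j)K\|$, and the last term tends to zero for every compact $K$.

The following form of the Remez inequality is also needed.
\begin{proposition}\label{prop:remez}
\cite{BG} If $X\subset\R^n$ is a convex body, $E\subset X$ has positive volume, and $p$ is a real polynomial of degree at most $\ell$, then $\sup_X|p|\le(4n\vol X/\vol E)^\ell\sup_E|p|$.
\end{proposition}

\section{Problem Statement}\label{sec:problem}
The goal is to estimate $A=A_Y$ in the operator norm from trajectories of the unknown system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u=Y(x)\binom1u,
\end{equation}
where $f$ and $g$ are locally Lipschitz.

\begin{assumption}\label{ass:data}
The triples $(\gamma_i,u_i,T_i)$, $i\ge1$, are independent copies of a triple $(\gamma,u,T)$ with the following properties, for some constants $R\ge1$ and $\bar T>0$.
\begin{enumerate}
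\item The path $\gamma$ solves \eqref{eq:sys} on $[0,\bar T]$ under the measurable control $u$, and $|\gamma|\le R$, $|u|\le R$.
\item The duration $T$ is independent of $(\gamma,u)$ and has a bounded density on $[0,\bar T]$.
\item The pair $(\gamma(T),u(T))$ has a density on $\R^{n+m}$.
\end{enumerate}
\end{assumption}

The second condition can be met by cutting records of fixed length at random times. The third holds if $u(T)$ has a density and $\gamma(0)$ has a density and is independent of $(u,T)$. In that case $\gamma(T)$ has a density conditionally on $(u,T)$, because the flow is a diffeomorphism onto its image.

The available data are $T_1,\dots,T_M$ and measurable signals $\tilde\gamma_i$ and $\tilde u_i$, $i\le M$, that satisfy
\begin{equation}\label{eq:noise}
\sup_{[0,T_i]}|\tilde\gamma_i-\gamma_i|\le\delta,\qquad\int_0^{T_i}|\tilde u_i-u_i|\dd t\le\delta,
\end{equation}
for a known $\delta\in[0,e^{-2}]$. The errors may depend on the trajectories in any way. If $\tilde\gamma_i$ and $\tilde u_i$ are step functions built from samples, then all integrals in the estimator are finite sums. Integration error is then included in $\delta$.

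For $\delta>0$, let $k_\delta>e$ solve $k_\delta^{-k_\delta/2}=\delta$, so that $k_\delta\sim2\log(1/\delta)/\log\log(1/\delta)$. Let $k_\delta=\infty$ for $\delta=0$. The results are expressed in terms of
\begin{equation}\label{eq:k}
k=\min\{k_M,k_\delta\},\qquad k_M=\Big(\frac{n!\,M}{m+1}\Big)^{1/n}.
\end{equation}
Thus, $k\to\infty$ means that $M\to\infty$ and $\delta\to0$, with no relation between the two. The letter $C$ denotes constants that do not depend on $M$, $\delta$, the realized data, or the polynomial degrees.

\section{Compactness of the Control Liouville Operator}\label{sec:compact}
A norm limit of finite-rank operators is compact, so the first task is to identify the symbols of compact operators. The proof tests the adjoint on normalized kernels, as is standard for weighted composition and related operators on Fock spaces \cite{TK,MU}. For $z,\xi\in\Cn$ and $h\in F_a$, let
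\begin{gather*}
\Lambda(z,\xi)^2=a|\xi|^2+a^2|\bar z^\top\xi|^2,\\
J_h(z)=|h(z)|^2+\frac1a\sum_{i=1}^n|\partial_ih(z)-a\bar z_ih(z)|^2 .
\end{gather*}

\begin{lemma}\label{lem:jet}
The functional $h\mapsto\nabla h(z)\xi$ has norm $\Lambda(z,\xi)e^{a|z|^2/2}$ on $F_a$. Moreover,
\begin{gather}
|\nabla h(z)\xi|^2\le\Lambda(z,\xi)^2J_h(z),\label{eq:cs}\\
\int_{\Cn}J_he^{-a|z|^2}\dd z\le(n+1)(\pi/a)^n\|h\|_a^2.\label{eq:bessel}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:norm}, the operator $(U_zh)(w)=h(z+w)e^{-a\bar z^\top w-a|z|^2/2}$ is unitary on $F_a$. Differentiation gives
\[
e^{-a|z|^2/2}\nabla h(z)\xi=\nabla(U_zh)(0)\xi+a(\bar z^\top\xi)(U_zh)(0).
\]
The functionals $h\mapsto h(0)$ and $h\mapsto a^{-1/2}\partial_ih(0)$ are orthonormal, which yields the stated norm. The Cauchy-Schwarz inequality applied to the same identity yields \eqref{eq:cs}.

For polynomial $h$, \eqref{eq:norm} gives $a\langle z_i\partial_ih,h\rangle_a=\|\partial_ih\|_a^2$ and $a^2\|z_ih\|_a^2=\|\partial_ih\|_a^2+a\|h\|_a^2$. Expanding the square,
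\[
\Big(\frac a\pi\Big)^n\int_{\Cn}|\partial_ih-a\bar z_ih|^2e^{-a|z|^2}\dd z=a\|h\|_a^2 .
\]
This proves \eqref{eq:bessel} for polynomials, and Fatou's lemma extends it to $F_a$.
\end{proof}

For a symbol with an entire extension, define
\begin{equation}\label{eq:omega}
\omega(z)=\max_{0\le q\le m}\Lambda(z,v_q(z))\,e^{-(b_q-a)|z|^2/2}.
\end{equation}

\begin{proposition}\label{prop:compact}
The operator $A:\tilde H_d\to H$ is everywhere defined and bounded if and only if $Y$ extends to an entire function and $\omega$ is bounded on $\Cn$. In that case,
\begin{gather*}
\sup\omega\le\|A\|\le C\sup\omega,\\
\limsup_{|z|\to\infty}\omega(z)\le\|A\|_e\le C\limsup_{|z|\to\infty}\omega(z),
\end{gather*}
where $C$ depends only on the spaces. In particular, $A$ is compact if and only if $Y$ is entire and $\omega$ vanishes at infinity.
\end{proposition}
\begin{proof}
Let $A$ be bounded. The $i$-th row of $Y$ is $Ax_i\in H$, so $Y$ is entire. Let $\kappa_{z,q}\in H$ be the unit vector that represents $\phi\mapsto\phi_q(z)e^{-b_q|z|^2/2}$. By Lemma \ref{lem:jet}, $\omega(z)=\max_q\|A^*\kappa_{z,q}\|_a$. As $|z|\to\infty$, the vectors $\kappa_{z,q}$ tend weakly to zero, so $\|K^*\kappa_{z,q}\|_a\to0$ for compact $K$. Both lower bounds follow.

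Conversely, if $Y$ is entire, then \eqref{eq:norm} and \eqref{eq:cs} give
\[
\|Ah\|_H^2\le C\int_{\Cn}\omega^2J_he^{-a|z|^2}\dd z,
\]
and \eqref{eq:bessel} gives $\|A\|\le C\sup\omega$. Now let $\|h\|_a\le1$ and $Q_jh=0$. By \eqref{eq:point} and Cauchy's estimates, $J_h\to0$ on each fixed ball as $j\to\infty$, uniformly in $h$. Splitting the integral at $|z|=r$ gives $\limsup_j\|A(I-Q_j)\|\le C\sup_{|z|\ge r}\omega$. Since $AQ_j$ has finite rank, the bound on $\|A\|_e$ follows by letting $r\to\infty$.
\end{proof}

The rate of convergence depends on the \emph{type} of each nonzero column of $Y$, defined by
\begin{equation}\label{eq:type}
c_q=\limsup_{r\to\infty}\frac2{r^2}\log\max_{z\in\Cn,\,|z|\le r}|v_q(z)|\ge0 .
\end{equation}
The column has \emph{regular growth} if this upper limit is a limit, which is automatic when $c_q=0$. For $Y\not\equiv0$, let
\begin{equation}\label{eq:theta}
\theta=\max_{q:\,v_q\not\equiv0}\frac{a+c_q}{b_q}.
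\end{equation}
The symbol has \emph{subcritical type} if $\theta<1$, in which case $A$ is compact. Sums of products of polynomials with exponentials, sines, and cosines of linear forms have type zero. Proposition \ref{prop:compact}, applied to a single column, also shows that
\begin{equation}\label{eq:smooth}
\|\nabla h\,v_q\|_{s}\le C_s\|h\|_a\quad\text{for every }s>a+c_q .
\end{equation}

\section{Finite-rank Representation from Noisy Data}\label{sec:finite}
In this section, $A$ is bounded. Define $S:H\to\R^M$ and $D:\tilde H_d\to\R^M$ by
\begin{align*}
\sqrt M(S\phi)_i&=\int_0^{T_i}\phi(\gamma_i)\binom1{u_i}\dd t=\langle\phi,\beta_i\rangle_H,\\
\sqrt M(Dh)_i&=h(\gamma_i(T_i))-h(\gamma_i(0))=\langle h,d_i\rangle_a .
\end{align*}
The vectors $\beta_i$ and $d_i$ are the control occupation kernels and the kernel differences used in \cite{ARK}. The chain rule gives $SA=D$, or equivalently $A^*\beta_i=d_i$ \cite{CLDMD}. Let $\tilde S$, $\tilde D$, $\tilde\beta_i$, and $\tilde d_i$ be the same objects formed from the measured signals.

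Functions in the unit balls of $H$ and $\tilde H_d$ are uniformly bounded and uniformly Lipschitz on $\{|x|\le R+1\}$. Hence \eqref{eq:noise} and \eqref{eq:point} give, for $j\ge1$,
\begin{gather}
\|\tilde S-S\|+\|\tilde SA-\tilde D\|\le C\delta,\label{eq:pert}\\
\|S(I-Q_j)\|+\|\tilde S(I-Q_j)\|\le C^jj^{-j/2}.\label{eq:tail}
\end{gather}
The estimator is the Tikhonov solution \cite{EHN} of $\tilde SA\approx\tilde D$, namely
\begin{equation}\label{eq:est}
\hat A=\tilde S^*(\tilde S\tilde S^*+\lambda I)^+\tilde D,\qquad\lambda=\delta^2(\log k_\delta)^{k_\delta},
\end{equation}
where $(\cdot)^+$ is the pseudoinverse, and $\lambda=0$ if $\delta=0$. Its rank is at most $M$, and $\lambda$ does not depend on the system. For $\delta>0$ and $k\ge e$, monotonicity in $k_\delta$ gives
\begin{equation}\label{eq:lambda}
\delta\le\sqrt\lambda\le\Big(\frac{\log k}k\Big)^{k/2},\qquad\frac\delta{\sqrt\lambda}\le(\log k)^{-k/2}.
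\end{equation}

For exact data, \eqref{eq:est} reduces to the operator of \cite{ARK}. Let $P_\beta$ and $P_d$ be the orthogonal projections onto $\vspan\{\beta_i\}_{i=1}^M$ and $\vspan\{d_i\}_{i=1}^M$.

\begin{proposition}\label{prop:exact}
For any trajectories of \eqref{eq:sys} and $\delta=0$, $\hat A=P_\beta A=P_\beta AP_d$. If $\vspan\{\beta_i\}_{i=1}^\infty$ is dense in $H$, then $\|A-P_\beta AP_d\|\to\|A\|_e$ as $M\to\infty$.
\end{proposition}
\begin{proof}
The first equality follows from $S^*(SS^*)^+S=P_\beta$. The range of $A^*P_\beta$ is $\vspan\{d_i\}_{i=1}^M$, so $P_\beta A(I-P_d)=0$. The limit is \eqref{eq:ess}.
\end{proof}

\begin{remark}
Propositions \ref{prop:compact} and \ref{prop:exact} contain \cite[Theorem 1]{ARK}. That theorem also assumes that $\vspan\{d_i\}_{i=1}^\infty$ is dense in $\tilde H_d$. This cannot hold as stated, since every $d_i$ is orthogonal to the constants, but Proposition \ref{prop:exact} shows that it is not needed.
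\end{remark}

To obtain rates, density of $\vspan\{\beta_i\}$ has to be replaced by a quantitative estimate. The first step shows that a polynomial rarely has a very small integral along a random trajectory.

\begin{lemma}\label{lem:small}
Let Assumption \ref{ass:data} hold and let $\eta=(\log\ell)^{-\ell}$. As $\ell\to\infty$,
\[
\pi_\ell:=\sup_{\substack{p\in\Pj_\ell\\|p|_*=1}}\Pr\left(\Big|\int_0^Tp(\gamma)\binom1u\dd t\Big|\le\eta^5\right)\to0 .
\]
\end{lemma}
\begin{proof}
Fix $p$. Given $(\gamma,u)$, let $E$ be the set of $t\in[0,\bar T]$ for which the integral over $[0,t]$ has modulus at most $\eta^5$. Call $t\in E$ exceptional if $E\cap[t+\eta^3,t+\eta^2]=\emptyset$. Two exceptional points in an interval of length $\eta^2$ are less than $\eta^3$ apart. The exceptional set therefore has measure at most $(\bar T\eta^{-2}+1)\eta^3$, and it contains $T$ with probability at most $C\eta$.

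Suppose that $T\in E$ is not exceptional. Then, for some $\tau\in[\eta^3,\eta^2]$, the mean of the integrand over $[T,T+\tau]$ has modulus at most $2\eta^2$. Let $y=\gamma(T)$, $w=u(T)$, and
\[
O_\ell=\sup_{0<\tau\le\min\{\eta^2,\bar T-T\}}\frac1\tau\int_T^{T+\tau}|u(t)-w|\dd t .
\]
Since $|\dot\gamma|\le C$ and $|\nabla p|\le C^\ell$ on $\{|x|\le R\}$,
\[
\Big|p(y)\binom1w\Big|\le C^\ell\eta^2+|p(y)|O_\ell .
\]
Fix $\kappa\in(0,1/4)$ and take $\ell$ so large that $C^\ell\eta\le\kappa$. Then $O_\ell>\kappa$, or $|p(y)|\le\eta$, or
\begin{equation}\label{eq:slab}
p(y)\ne0\quad\text{and}\quad\Big|p(y)\binom1w\Big|\le2\kappa|p(y)|.
\end{equation}

Expansion in products of Chebyshev polynomials shows that some component of $p$ has supremum at least $C^{-\ell}$ on $[-1,1]^n$. By Proposition \ref{prop:remez}, the set $\{y\in[-R,R]^n:|p(y)|\le\eta\}$ has volume at most $C\eta^{1/\ell}=C/\log\ell$.

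Next, fix $y$ and write $p(y)/|p(y)|=(e_0,e')$. If \eqref{eq:slab} holds for some $|w|\le R$, then $1\le|e_0|+|e'|\le2\kappa+(R+1)|e'|$, so $|e'|\ge1/(2R+2)$. The solutions $w$ of \eqref{eq:slab} thus lie in a slab of width $C\kappa$.

Let $\Theta(t)$ be the supremum of $\Pr((y,w)\in E')$ over sets $E'$ of volume at most $t$. The preceding estimates give
\begin{equation}\label{eq:pi}
\pi_\ell\le C\eta+\Pr(O_\ell>\kappa)+\Theta(C\kappa+C/\log\ell).
\end{equation}
By the Lebesgue differentiation theorem, $O_\ell\to0$ almost surely. Since $(y,w)$ has a density, $\Theta(t)\to0$ as $t\to0$. Letting $\ell\to\infty$ and then $\kappa\to0$ completes the proof.
\end{proof}

The next proposition passes from one polynomial to all of $\Pj_\ell$, using only slightly more trajectories than unknowns. It combines submatrices of maximal volume \cite{GT} with conditioning on a normal vector, a familiar device for random matrices \cite{RV}.

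\begin{proposition}\label{prop:sampling}
Let Assumption \ref{ass:data} hold, fix $\epsilon>0$, and let $M_\ell=\lceil(1+\epsilon)\dim\Pj_\ell\rceil$. Let $\mathcal E_\ell$ be the event that
\[
|Sp|\ge(\log\ell)^{-6\ell}|p|_*\quad\text{for all }p\in\Pj_\ell,\ M\ge M_\ell .
\]
Then $\Pr(\mathcal E_\ell)\ge1-4e^{-\ell/2}$ for all large $\ell$.
\end{proposition}
\begin{proof}
Identify $(\Pj_\ell,|\cdot|_*)$ with $\R^{n_\ell}$, where $n_\ell=\dim\Pj_\ell>\ell$. Write $\langle p,\beta_i\rangle_H=X_i^\top p$, where the $X_i$ are independent and identically distributed. Divide the indices into consecutive blocks of size $M_\ell$. Call a block bad if some unit vector $p$ satisfies $|X_i^\top p|\le\eta^5/n_\ell$ throughout the block.

For each set $\mathcal I$ of $n_\ell-1$ indices, let $p_{\mathcal I}$ be a unit vector that is orthogonal to $\{X_i\}_{i\in\mathcal I}$ and is a measurable function of these vectors. We claim that a bad block contains a set $\mathcal I$ such that $|X_i^\top p_{\mathcal I}|\le\eta^5$ throughout the block. If the vectors of the block do not span $\R^{n_\ell}$, take $\mathcal I$ to contain a basis of their span. Otherwise, choose $n_\ell$ of them as the rows of a matrix $X$ with maximal $|\det X|$. By Cramer's rule, every column $\xi$ of $X^{-1}$ satisfies $|X_i^\top\xi|\le1$ throughout the block. Since $p=X^{-1}(Xp)$, some column has $|\xi|\ge\eta^{-5}$. This column is orthogonal to $n_\ell-1$ linearly independent rows, so $\xi/|\xi|=\pm p_{\mathcal I}$ for some $\mathcal I$, which proves the claim.

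Conditioning on $\{X_i\}_{i\in\mathcal I}$ and summing over $\mathcal I$ shows that a block is bad with probability at most $2^{M_\ell}\pi_\ell^{\epsilon n_\ell}$. By Lemma \ref{lem:small}, this is at most $e^{-\ell}$ for large $\ell$. The probability that, for some $r\ge1$, at least half of the first $r$ blocks are bad is then at most $\sum_{r\ge1}2^re^{-\ell r/2}\le4e^{-\ell/2}$. Outside this event, with $r=\lfloor M/M_\ell\rfloor$ and $|p|_*=1$,
\[
|Sp|^2\ge\frac{r/2}{(r+1)M_\ell}\frac{\eta^{10}}{n_\ell^2}\ge\eta^{12}
\]
for large $\ell$.
\end{proof}

As a consequence, $\hat A$ recovers the Taylor coefficients of $Ah$ up to a degree close to $k$. To state this, let $L=\tilde S^*(\tilde S\tilde S^*+\lambda I)^+$ and $Z=I-L\tilde S$. The operator $Z$ is self-adjoint, and $0\le Z\le I$.

\begin{lemma}\label{lem:resolve}
Let Assumption \ref{ass:data} hold, fix $\epsilon\in(0,1/8)$, and let $\ell=\lfloor(1-\epsilon)k\rfloor$. For all large $k$, on the event $\mathcal E_\ell$, every measurement satisfying \eqref{eq:noise} and every $j\ge0$ obey
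\begin{gather}
\|A-\hat A-ZA\|\le C(\log k)^{-k/2},\label{eq:split}\\
\|Q_jZ\|+\|Q_j(A-\hat A)\|\le k^{(j-k)/2+\epsilon k}.\label{eq:low}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:est}, $A-\hat A=ZA+L(\tilde SA-\tilde D)$. If $\delta=0$, the last term vanishes and $SZ=0$. If $\delta>0$, the singular value decomposition of $\tilde S$ gives $\|L\|\le1/(2\sqrt\lambda)$, $\|\tilde SL\|\le1$, and $\|\tilde SZ\|\le\sqrt\lambda/2$. In both cases, \eqref{eq:split} follows from \eqref{eq:pert} and \eqref{eq:lambda}. The same bounds show that if $\phi$ is the image of a unit vector under $Z$ or under $A-\hat A$, then
\[
\|\phi\|_H\le C,\qquad|S\phi|\le C\sqrt\lambda .
\]

By \eqref{eq:tail} and \eqref{eq:lambda}, $|SQ_\ell\phi|\le k^{-(1-\epsilon)k/2+o(k)}$. Since $(1+\epsilon)(1-\epsilon)^n<1$, \eqref{eq:dim} and \eqref{eq:k} give $M\ge M_\ell$ for large $k$. Hence, on $\mathcal E_\ell$,
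\[
|Q_\ell\phi|_*\le k^{-(1-\epsilon)k/2+o(k)} .
\]
For $j\le\ell$, \eqref{eq:low} now follows from \eqref{eq:coef}. For $j>\ell$, the right side of \eqref{eq:low} exceeds $k^{\epsilon k/2}$, and the left side is at most $C$.
\end{proof}

The lower bound on the error rests on the fact that the part of $A$ above degree $j$ cannot be removed by an operator whose rank is a small multiple of $j^n$.

\begin{lemma}\label{lem:rank}
Let $v:\Cn\to\Cn$ be a nonzero entire function of type $c$ and regular growth, with $s:=a+c<b$. Let $A_vh=\nabla h\,v$, considered from $F_a$ to $F_b$. For every $\vartheta\in(0,s/b)$ there is $\nu>0$ such that, for all large $j$ and all operators $B$ of rank at most $\nu j^n$,
\[
\|(I-Q_j)A_v-B\|\ge\vartheta^{j/2}.
\]
\end{lemma}
\begin{proof}
Suppose that a finite-rank operator $B$ violates the inequality, and let $W=\ker B$. It suffices to bound $\dim W^\perp$ below by a fixed positive multiple of $j^n$. Choose $\kappa>0$ with $\vartheta(b/s)^{1+4\kappa}<1$, and let
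\[
\Omega=\{z\in\Cn:(1+\kappa)j\le s|z|^2\le(1+2\kappa)j\}.
\]
Let $\mathcal I$ be the set of integers in $(j,(1+4\kappa)j]$. By Chernoff's bound, there is $\zeta>0$, independent of $j$, such that a Poisson variable with mean in $[(1+\kappa)j,(1+3\kappa)j]$ falls outside $\mathcal I$ with probability at most $2e^{-4\zeta j}$. Decrease $\zeta$ so that also $\vartheta(b/s)^{1+4\kappa}\le e^{-2\zeta}$.

\emph{Step 1: $A_vW$ is small on $\Omega$.} Let $h\in W$ be a unit vector and let $\phi=A_vh$, so that $\|(I-Q_j)\phi\|_b\le\vartheta^{j/2}$. By \eqref{eq:scale}, the part of $\phi$ with degrees in $\mathcal I$ has norm at most $e^{-\zeta j}$ in $F_s$. Its modulus at $z$ is thus at most $e^{s|z|^2/2-\zeta j}$. Choose $s'>s$, independent of $j$, such that $s'|z|^2\le(1+3\kappa)j$ and $(s'-s)|z|^2\le2\zeta j$ on $\Omega$. By \eqref{eq:smooth}, $\|\phi\|_{s'}\le C$. By \eqref{eq:point} and the choice of $\zeta$, the remaining part of $\phi$ has modulus at most $Ce^{s'|z|^2/2-2\zeta j}$ on $\Omega$. Therefore,
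\begin{equation}\label{eq:shell}
|\nabla h(z)v(z)|\le Ce^{s|z|^2/2-\zeta j},\qquad z\in\Omega .
\end{equation}

\emph{Step 2: $v$ is large on a fixed fraction of $\Omega$.} Let $r^2=(1+3\kappa/2)j/s$, and let $z_0$ maximize $|v|$ on the sphere $|z|=r$. For small $\tau>0$, the ball $\Omega_0$ with center $z_0$ and radius $\tau r$ lies in $\Omega$. Let $\mu=\max_{\Omega_0}\log|v|$. Regular growth gives
\[
\log|v(z_0)|=\tfrac12cr^2+o(j),\quad\mu\le\tfrac12c(1+\tau)^2r^2+o(j).
\]
Since $\log|v|$ is subharmonic, the nonnegative function $\mu-\log|v|$ has mean at most $C\tau j+o(j)$ on $\Omega_0$, with $C$ independent of $\tau$. By Markov's inequality, $\log|v(z)|\ge c|z|^2/2-C\tau j-o(j)$ on at least half of $\Omega_0$. Fixing a small enough $\tau$ shows that, for large $j$, the set
\[
E=\{z\in\Omega:|v(z)|\ge e^{c|z|^2/2-\zeta j/2}\}
\]
has volume at least $j^n/C$.

\emph{Step 3: Counting dimensions.} For $z\in E$, the functional $h\mapsto\nabla h(z)v(z)$ has norm at least $\sqrt a\,e^{s|z|^2/2-\zeta j/2}$ by Lemma \ref{lem:jet}. Let $e_z\in F_a$ be its normalized representer. By \eqref{eq:shell}, the projection of $e_z$ onto $W$ has norm at most $Ce^{-\zeta j/2}$. For large $j$, its projection onto $W^\perp$ thus has squared norm at least $1/2$. If $\{h_i\}$ is an orthonormal basis of $W^\perp$, then \eqref{eq:cs} and \eqref{eq:bessel} give
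\[
\frac{\vol E}2\le\sum_i\int_E|\langle h_i,e_z\rangle_a|^2\dd z\le C\dim W^\perp,
\]
which proves the lemma.
\end{proof}

These estimates combine to give the main result.

\begin{theorem}\label{thm:main}
Let $Y$ be entire with $\omega$ bounded, let Assumption \ref{ass:data} hold, and let $\hat A$ be given by \eqref{eq:est}. With probability one, the following statements hold along every sequence of sample sizes $M$, tolerances $\delta$, and measurements satisfying \eqref{eq:noise} for which $k\to\infty$.
\begin{enumerate}
\item[(a)] $\|A-\hat A\|\to\|A\|_e$. In particular, $\hat A\to A$ in norm if and only if $\omega$ vanishes at infinity.
\item[(b)] If $Y\not\equiv0$ and $\theta<1$, then $\limsup\|A-\hat A\|^{2/k}\le\theta$.
\item[(c)] If, in addition, some column that attains the maximum in \eqref{eq:theta} has regular growth, then
\[
\|A-\hat A\|=\theta^{(1+o(1))k/2}.
\]
\end{enumerate}
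\end{theorem}
\begin{proof}
By Proposition \ref{prop:sampling} and the Borel-Cantelli lemma, almost surely, for every rational $\epsilon\in(0,1/8)$, the events $\mathcal E_\ell$ occur for all large $\ell$. Fix such an $\epsilon$ and let $j=\lfloor(1-4\epsilon)k\rfloor$. Since $Z$ is self-adjoint, \eqref{eq:low} gives
\begin{equation}\label{eq:ZQ}
\|ZQ_j\|\le k^{-\epsilon k}.
\end{equation}
Writing $ZA=ZQ_jA+Z(I-Q_j)A$ in \eqref{eq:split} yields, for large $k$,
\[
\|A\|_e\le\|A-\hat A\|\le\|(I-Q_j)A\|+C(\log k)^{-k/2}.
\]
Part (a) follows from \eqref{eq:ess} and Proposition \ref{prop:compact}.

For $\theta'\in(\theta,1)$, apply \eqref{eq:smooth} with $s=\theta'b_q$ and then \eqref{eq:scale}. This gives $\|(I-Q_j)A\|\le C(\theta')^{j/2}$. Letting $\theta'\to\theta$ and $\epsilon\to0$ proves (b).

For (c), let $j'=\lceil(1+\epsilon)k\rceil$. We claim that there is an operator $B$ of rank at most $4n\epsilon(m+1)k^n/n!$ such that
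\begin{equation}\label{eq:B}
\|(I-Q_{j'})\hat A-B\|\le C^kk^{-\epsilon k/2}.
\end{equation}
Suppose first that $k=k_\delta$. By \eqref{eq:pert} and \eqref{eq:lambda},
\[
\|(\tilde S\tilde S^*+\lambda I)^{-1}\tilde D\|\le\frac{\|A\|}{2\sqrt\lambda}+\frac{C\delta}\lambda\le\frac C\delta=Ck^{k/2}.
\]
By \eqref{eq:tail}, $\|(I-Q_{j'})\tilde S^*\|\le C^kk^{-(1+\epsilon)k/2}$. Hence \eqref{eq:B} holds with $B=0$.

Suppose next that $k=k_M$. Let $V$ be the range of $\tilde S^*$, which has dimension at most $M$ and contains the ranges of $\hat A$ and $I-Z$. Then $I-P_V=(I-P_V)Z$, and \eqref{eq:ZQ} gives $\|p-P_Vp\|_H\le k^{-\epsilon k}\|p\|_H$ for $p\in\Pj_j$. Thus $V_0=P_V\Pj_j$ has the same dimension as $\Pj_j$, and $\|(I-Q_{j'})P_{V_0}\|\le2k^{-\epsilon k}$. Since $\|\hat A\|\le C$, \eqref{eq:B} holds with $B=(I-Q_{j'})(P_V-P_{V_0})\hat A$. By \eqref{eq:dim}, the rank of $B$ is at most $M-(1-4\epsilon)^nM\le4n\epsilon M$. This proves the claim.

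Fix $\vartheta\in(0,\theta)$, and take $\nu$ from Lemma \ref{lem:rank} for the column specified in (c). If $\epsilon$ is small, then $B$ has rank at most $\nu(j')^n$. Restricting to that component of $H$ gives
\[
\vartheta^{j'/2}\le\|(I-Q_{j'})A-B\|\le\|A-\hat A\|+C^kk^{-\epsilon k/2}.
\]
Hence $\liminf\|A-\hat A\|^{2/k}\ge\vartheta^{1+\epsilon}$. Letting $\epsilon\to0$ and then $\vartheta\to\theta$ completes the proof.
\end{proof}

By Weyl's inequality, the upper bounds in Theorem \ref{thm:main} also apply to the error in each singular value. The next section expresses $\hat A$ through the data and bounds the error of the identified model.

\section{Matrix Representation and the Identified Model}\label{sec:matrix}
Let $\tilde\beta(x)\in\R^{M\times(m+1)}$ have rows $\tilde\beta_i(x)$. With the convention $\tilde u_{i,0}=1$, its entries are
\begin{equation}\label{eq:beta}
\tilde\beta_{i,q}(x)=\int_0^{T_i}\tilde u_{i,q}(t)\exp\big(b_qx^\top\tilde\gamma_i(t)\big)\dd t .
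\end{equation}
The Gram matrix $G=M\tilde S\tilde S^*$ has entries
\begin{equation}\label{eq:gram}
G_{ii'}=\int_0^{T_i}\tilde\beta_{i'}(\tilde\gamma_i(t))\binom1{\tilde u_i(t)}\dd t .
\end{equation}
By \eqref{eq:est}, $\hat Ah$ is the product of the row vector $(\langle h,\tilde d_i\rangle_a)_{i=1}^M$ and $(G+M\lambda I)^+\tilde\beta$. Applying $\hat A$ to the coordinate functions gives the model
\begin{equation}\label{eq:model}
\hat Y(x)=\Xi\,(G+M\lambda I)^+\tilde\beta(x),
\end{equation}
where $\Xi\in\R^{n\times M}$ has columns $\tilde\gamma_i(T_i)-\tilde\gamma_i(0)$. For $\lambda=0$ this is the model of \cite{ARK}, and for $\lambda>0$ it has the form of the regression models of \cite{COKR,OKR}.

\begin{corollary}\label{cor:model}
Let $Y$ be entire with $\omega$ bounded, and let Assumption \ref{ass:data} hold. Almost surely, for every compact $X\subset\R^n$ and as $k\to\infty$,
\[
\sup_{x\in X}|\hat Y(x)-Y(x)|\le k^{-(1-o(1))k/2}.
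\]
If $k_M\ge k_\delta$, the right side is $\delta^{1-o(1)}$.
\end{corollary}
\begin{proof}
The rows of $Y-\hat Y$ are $(A-\hat A)x_i$. By \eqref{eq:point} and \eqref{eq:low}, their values on $X$ are bounded by
\[
Ck^{-k/2+\epsilon k}\sum_{l\ge0}\frac{(Ck)^{l/2}}{\sqrt{l!}} .
\]
By the Cauchy-Schwarz inequality, the sum is at most $\sqrt2e^{Ck}$. Since $\epsilon$ is arbitrary, the result follows.
\end{proof}

\section{A Minimax Optimal Algorithm}\label{sec:minimax}
The error in Theorem \ref{thm:main}(c) decays more slowly than every power of $\delta$, even for linear systems. This section shows how much of that loss is unavoidable. Let $\Delta=\min_qb_q-a$. Fix $B_0,c>0$ and $\varrho\in(0,2]$, with $c<\Delta$ if $\varrho=2$. Let $\mathcal C$ be the class of entire symbols, real on $\R^n$, whose Frobenius norm satisfies
\[
|Y(z)|\le B_0\exp(c|z|^\varrho/2),\qquad z\in\Cn .
\]
By Proposition \ref{prop:compact}, the corresponding operators are compact and uniformly bounded. Algorithm \ref{alg} truncates the model \eqref{eq:model} and returns the control Liouville operator of the truncated model.

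\begin{algorithm}
\caption{\label{alg}Truncated SCLDMD}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE Data $\{\tilde\gamma_i,\tilde u_i,T_i\}_{i=1}^M$, tolerance $\delta$, order $\varrho$, and $\epsilon\in(0,1/8)$.
\ENSURE A symbol $\check Y$ and its operator $A_{\check Y}$.
\STATE Compute $k$ from \eqref{eq:k}, $\lambda$ from \eqref{eq:est}, and $G$ from \eqref{eq:gram}.
\STATE $j\leftarrow\lfloor\varrho k/2\rfloor$ if $\varrho<2$, and $j\leftarrow\lfloor(1-4\epsilon)k\rfloor$ if $\varrho=2$.
\STATE Compute $Q_j\tilde\beta$ by replacing $\exp$ in \eqref{eq:beta} with its Taylor polynomial of degree $j$.
\STATE $\check Y\leftarrow\Xi(G+M\lambda I)^+Q_j\tilde\beta$.
\RETURN $\check Y$ and $A_{\check Y}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:trunc}
Let $Y\in\mathcal C$, let Assumption \ref{ass:data} hold, and let $\ell=\lfloor(1-\epsilon)k\rfloor$. For all large $k$, on the event $\mathcal E_\ell$, every measurement satisfying \eqref{eq:noise} gives
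\[
\|A-A_{\check Y}\|\le\begin{cases}k^{-(1-\varrho/2)k/2+2\epsilon k},&\varrho<2,\\(c/\Delta)^{(1-5\epsilon)k/2},&\varrho=2.\end{cases}
\]
\end{proposition}
\begin{proof}
Fix $s\in(0,\Delta)$, and extend $\|\cdot\|_s$ to matrices through the integral in \eqref{eq:norm}. Any symbol $Y'$ with entries in $F_s$ satisfies $|Y'(z)|\le\|Y'\|_se^{s|z|^2/2}$, so $\|A_{Y'}\|\le C\|Y'\|_s$ by Proposition \ref{prop:compact}. Since $Y-\check Y=(I-Q_j)Y+Q_j(Y-\hat Y)$, \eqref{eq:scale} and \eqref{eq:low} give
\begin{equation}\label{eq:two}
\|A-A_{\check Y}\|\le C\sum_{l>j}\|Y^{[l]}\|_s+C^kk^{(j-k)/2+\epsilon k}.
\end{equation}
For $l\ge1$, let
\begin{equation}\label{eq:w}
w_l=\min_{r>0}B_0r^{-l}e^{cr^\varrho/2}=B_0\Big(\frac{ec\varrho}{2l}\Big)^{l/\varrho}.
\end{equation}
Cauchy's estimate on complex lines gives $|Y^{[l]}(z)|\le w_l|z|^l$, so $\|Y^{[l]}\|_s^2\le w_l^2s^{-l}(l+n-1)!/(n-1)!$.

If $\varrho<2$, Stirling's formula bounds the sum in \eqref{eq:two} by $j^{-(1/\varrho-1/2)j+o(j)}$. Both terms in \eqref{eq:two} are then at most $k^{-(1-\varrho/2)k/2+\epsilon k+o(k)}$.

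If $\varrho=2$, choose $s\in(c,\Delta)$ with $(c/s)^{1-4\epsilon}<(c/\Delta)^{1-5\epsilon}$. The sum is at most $Cj^n(c/s)^{j/2}$, and the second term is at most $C^kk^{-\epsilon k}$.
\end{proof}

To compare Algorithm \ref{alg} with all other methods, fix $R_0,T_0>0$. An \emph{experiment} consists of an initial state and a measurable control, both bounded by $R_0$, and a duration at most $T_0$. It is aborted if the state leaves $\{|x|\le R_0+1\}$. A \emph{procedure} performs finitely many experiments, which may be chosen randomly and adaptively, and returns an operator. Let $\mathcal R(\delta)$ be the infimum of those $r$ for which some procedure returns an operator within distance $r$ of $A_Y$ with probability at least $3/4$, for every $Y\in\mathcal C$ and all errors satisfying \eqref{eq:noise}. The lower bounds below use the classical two-point method \cite{Tsy}.

\begin{theorem}\label{thm:minimax}
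As $\delta\to0$,
\begin{equation}\label{eq:minimax}
\mathcal R(\delta)=\begin{cases}\delta^{1-\varrho/2+o(1)},&\varrho<2,\\(c/\Delta)^{(1+o(1))k_\delta/2},&\varrho=2.\end{cases}
\end{equation}
With $\lceil(m+1)k_\delta^n/n!\rceil$ or more random experiments under constant controls, Algorithm \ref{alg} attains the first rate. It attains the second up to the factor $1-5\epsilon$ in the exponent.
\end{theorem}
\begin{proof}
For the upper bound, draw the initial state and a constant control independently and uniformly from the balls of radius $R_0$. Draw $T$ independently and uniformly from $[0,\bar T]$. The symbols in $\mathcal C$ and their derivatives are uniformly bounded on $\{|x|\le R_0+1\}$. Hence $\bar T\le T_0$ can be chosen so that all trajectories stay in this ball, and the Jacobian determinants of the flows are bounded below. Assumption \ref{ass:data} then holds, with a density bound for $(\gamma(T),u(T))$ that is uniform over $\mathcal C$.

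In \eqref{eq:pi}, we now have $O_\ell=0$ and $\Theta(t)\le Ct$. The remaining constants in Lemma \ref{lem:small}, Proposition \ref{prop:sampling}, and Lemma \ref{lem:resolve} depend on $Y$ only through upper bounds for $\|A\|$ and $|\dot\gamma|$. Thus Proposition \ref{prop:trunc} and the bound $\Pr(\mathcal E_\ell)\ge1-4e^{-\ell/2}$ hold uniformly over $\mathcal C$. The stated sample size gives $k=k_\delta$. The upper bounds follow because $\epsilon$ is arbitrary and, for $\varrho<2$, does not enter the algorithm.

For the lower bound, fix $\epsilon>0$ and let $l=\lceil(1+\epsilon)\varrho k_\delta/2\rceil$. Let $Y_1$ have the single nonzero entry $w_lx_1^l$, placed in the first row and in a column $q$ with $b_q-a=\Delta$. By \eqref{eq:w}, $Y_1\in\mathcal C$. In any experiment, the state of this system moves by at most
\begin{equation}\label{eq:move}
T_0w_l(R_0+1)^{l+1}=\delta^{1+\epsilon+o(1)}=o(\delta).
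\end{equation}
For small $\delta$, the constant signal $\tilde\gamma\equiv\gamma(0)$ is therefore a valid measurement both for $Y_1$ and for the symbol $0$. No procedure can distinguish the two, so $\mathcal R(\delta)\ge\|A_{Y_1}\|/2$. Evaluating \eqref{eq:omega} at $z=(\sqrt{l/\Delta},0,\dots,0)$ gives
\[
\|A_{Y_1}\|\ge\sqrt a\,w_l\Big(\frac l{e\Delta}\Big)^{l/2}.
\]
The right side is $\delta^{(1+\epsilon)(1-\varrho/2)+o(1)}$ if $\varrho<2$, and it is $\sqrt aB_0(c/\Delta)^{l/2}$ if $\varrho=2$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{remark}
The truncation step improves on \eqref{eq:est} in both cases. If $\varrho<2$, then Theorem \ref{thm:main}(c) gives $\|A-\hat A\|=\delta^{o(1)}$ for every nonzero $Y\in\mathcal C$. If $\varrho=2$, the symbol with the single entry $B_0e^{cx_1^2/2}$ in the column $q$ above has $\theta=(a+c)/(a+\Delta)>c/\Delta$.
\end{remark}

\begin{remark}
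Regularization cannot be omitted. Fix $\delta>0$, let $Y=0$, and use the random experiments above. As in \eqref{eq:move}, trajectories of the symbol $Y'$ with the single entry $\delta C^{-l}x_1^l$ are valid measurements for a suitable $C$. With $\lambda=0$, the estimate converges to $A_{Y'}$ as $M\to\infty$ by Theorem \ref{thm:main}(a). Proposition \ref{prop:compact} shows that $\|A_{Y'}\|\to\infty$ as $l\to\infty$.
\end{remark}

The same rates apply to sensor noise of fixed variance. A \emph{reading} returns the final state of one experiment plus an independent $\mathcal N(0,\sigma^2I)$ vector, where $\sigma>0$ is fixed. Experiments may be repeated.

\begin{corollary}\label{cor:gauss}
Define $\mathcal R_N$ as $\mathcal R(\delta)$ was defined, but for procedures that use at most $N$ readings. As $N\to\infty$, $\mathcal R_N$ is given by the right side of \eqref{eq:minimax} with $\delta=N^{-1/2}$.
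\end{corollary}
\begin{proof}
By \eqref{eq:move} and the chain rule for relative entropy, the laws of the readings under $0$ and under $Y_1$ have relative entropy at most $N\,o(\delta^2)/(2\sigma^2)\to0$. By Pinsker's inequality, the two laws of the output cannot assign probability $3/4$ to disjoint balls. Hence $\mathcal R_N\ge\|A_{Y_1}\|/2$ for large $N$.

For the upper bound, fix an integer $\nu\ge3$ and let $\delta'=N^{-1/2+1/\nu}$. Draw $M=\lceil\log N\rceil^{n+1}$ experiments as in Theorem \ref{thm:minimax}, so that $k_M\ge k_{\delta'}$ for large $N$. Divide $[0,\bar T]$ into $J=\lceil N^{1/(2\nu)}\rceil$ equal intervals, each with $\nu$ equally spaced nodes. For each trajectory, average $\lfloor N/(MJ\nu)\rfloor$ readings at each node, and interpolate on each interval by a polynomial of degree $\nu-1$. The controls are constant, so the $\nu$-th derivatives of the trajectories are bounded uniformly over $\mathcal C$. By the Gaussian tail bound, with probability tending to one, all the interpolants have uniform error at most
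\[
C_\nu\Big(J^{-\nu}+\sqrt{MJ\log N/N}\Big)\le\delta' .
\]
Apply Theorem \ref{thm:minimax} with tolerance $\delta'$. Since $k_{\delta'}/k_\delta\to1-2/\nu$ and $\nu$ is arbitrary, the result follows.
\end{proof}

\section{Application to the Duffing Oscillator}\label{sec:example}
The numerical experiment in \cite{ARK} uses $a=1/11$, $b_0=b_1=1/10$, and
\[
f(x)=\begin{pmatrix}x_2\\x_1-x_1^3\end{pmatrix},\qquad g(x)=\begin{pmatrix}0\\2+\sin x_1\end{pmatrix}.
\]
Both columns have type zero, so $A$ is compact and $\theta=10/11$. The symbol also belongs to $\mathcal C$ with $\varrho=1$, $c=2$, and a large enough $B_0$.

Let the control be a finite sum of sinusoids whose amplitudes, frequencies, and phases are independent and uniform on bounded intervals. In place of the grid and the fixed duration used in \cite{ARK}, let the initial state and the duration be uniform on $[-3,3]^2$ and $[0,1]$, independently of each other and of the control. The energy $E=x_2^2/2+(x_1^2-1)^2/4$ satisfies $\dot E\le3|u|\sqrt{2E}$, so the trajectories are uniformly bounded and Assumption \ref{ass:data} holds.

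Here $k=\min\{\sqrt M,k_\delta\}$. By Theorem \ref{thm:main} and Proposition \ref{prop:trunc}, almost surely as $k\to\infty$,
\begin{gather*}
\|A-\hat A\|=(10/11)^{(1+o(1))k/2},\\
\|A-A_{\check Y}\|\le k^{-(1-o(1))k/4}.
\end{gather*}
When $M\ge k_\delta^2$, the second bound is $\delta^{1/2-o(1)}$. In that regime, Corollary \ref{cor:model} shows that \eqref{eq:model} recovers $f$ and $g$ to within $\delta^{1-o(1)}$ on every compact set.

\section{Conclusion}\label{sec:conclusion}
This paper characterizes the control-affine systems whose control Liouville operators are compact between two Bargmann-Fock spaces. Under Assumption \ref{ass:data}, regularized SCLDMD is shown to converge in norm for exactly these systems as the sample grows and a known measurement tolerance vanishes. Its exact exponential rate is obtained for nonzero symbols of subcritical type and regular growth. Over the classes $\mathcal C$, a truncation of the identified model is shown to be minimax optimal up to an arbitrarily small loss in the exponent.

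All rates are asymptotic, and the $o(1)$ terms have not been estimated at practical noise levels. Trajectories of one fixed duration, data-driven selection of $\lambda$ and of the truncation degree, and rates for compact operators with $\theta=1$ remain to be studied.

\end{document}
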